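# Path Bounds on Star-Shaped Sets: The worst-case loss in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far Kienitz's path bounds can be improved by choosing the paths and edge weights optimally. The chain is the walk with uniform steps in $[-\epsilon,\epsilon]^d$ on a Borel set $S\subset[-1,1]^d$, and it is assumed to have a spectral gap. Up to constants depending on $d$, the worst-case ratio between the gap and the best weighted path bound is $1$ for star-shaped sets in dimension $d\le2$. It is $\log^2(1/\epsilon)$ for star-shaped sets in dimension $d\ge3$. For arbitrary sets the same jump occurs between $d=1$ and $d=2$. The same classification holds for the isoperimetric constant, with $\log$ in place of $\log^2$.

Key words: Path Reconstruction Property; Spectral Gap; Star-Shaped Sets; Flow-Cut Gap

## 1 Introduction and Framework

Kienitz [K 00] carried the path method of [DS 91] and [S 92] over to general state spaces, with an extension designed for star-shaped sets. In his examples the quality of the bound depends strongly on the paths. We ask how much is still lost when the best paths are used.

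Let $S\subset\mathbb R^d$ be a bounded Borel set of volume $|S|>0$, and let $\pi$ be the uniform probability on $S$. We study the kernel of [K 00, Section 6.1],

$$K(x,dy)=(2\epsilon)^{-d}\,1_{B_x\cap S}(y)\,dy,\qquad B_x=x+[-\epsilon,\epsilon]^d. \tag{1}$$

Points $x,y\in S$ are *adjacent*, $x\sim y$, if $y\in B_x$. With $Q(dx,dy)=\pi(dx)K(x,dy)$, the spectral gap and the isoperimetric constant are

$$\lambda_1=\inf_g\frac{\int (g(x)-g(y))^2\,dQ}{2\,Var_\pi[g]},\qquad I_K=\inf_A\frac{Q(A\times A^c)}{\pi(A)\pi(A^c)}.$$

One of them is positive if and only if the other is [LS 88].

A *path set* $\Gamma$ assigns measurably to each pair $(x,y)$ a sequence of distinct points $x=\gamma_{xy}(0)\sim\dots\sim\gamma_{xy}(N)=y$, where $N=N(x,y)$. It has the *path reconstruction property* (p.r.p.) if

$$(x,y,i)\mapsto(\gamma_{xy}(i-1),\gamma_{xy}(i),i,N)$$

is injective, has a measurable inverse, and sends the product of Lebesgue and counting measure to a measure with a density. We always disregard a null set of pairs $(x,y)$.

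For a positive weight $\omega$ on edges put $|\gamma|_\omega=\sum_{e\in\gamma}1/\omega(e)$. Let $B^\Gamma$ and $\kappa^{\Gamma,\omega}$ be the least constants such that, for all Borel sets $A\subset S\times S$,

$$\iint\sum_{e\in\gamma_{xy}}1_A(e)\,d\pi d\pi\le B^\Gamma Q(A),\qquad \iint|\gamma_{xy}|_\omega\sum_{e\in\gamma_{xy}}\omega(e)1_A(e)\,d\pi d\pi\le\kappa^{\Gamma,\omega}Q(A). \tag{2}$$

Under the p.r.p. these are the constants of Theorems 4.2 and 3.6 of [K 00], which give $I_K\ge1/B^\Gamma$ and $\lambda_1\ge1/\kappa^{\Gamma,\omega}$. For the kernel (1), Theorem 3.1 of [K 00] is the case of constant $\omega$.

**Definition 1.1** *If $\lambda_1>0$, the losses of the path method are*

$$L_1(S,\epsilon)=I_K\cdot\inf_\Gamma B^\Gamma,\qquad L_2(S,\epsilon)=\lambda_1\cdot\inf_{\Gamma,\omega}\kappa^{\Gamma,\omega},$$

*where $\Gamma$ ranges over the path sets with the p.r.p.*

Both losses are at least $1$. Throughout, $p\in\{1,2\}$, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$.

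**Theorem 1.2** *Let $0<\epsilon\le1/2$. The supremum of $L_p(S,\epsilon)$ over Borel sets $S\subset[-1,1]^d$ with $\lambda_1>0$ has the following order, up to constants depending only on $d$.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| star-shaped sets | $1$ | $1$ | $\log^p(1/\epsilon)$ |
| all sets | $1$ | $\log^p(1/\epsilon)$ | $\log^p(1/\epsilon)$ |

Star-shapedness therefore gains exactly one dimension. The examples for $d\ge3$ are finite unions of overlapping convex sets, the situation for which the extended p.r.p. of [K 00] was introduced. Their loss persists as the step size tends to zero.

**Theorem 1.3** *Let $d\ge3$ and $p\in\{1,2\}$. There is $C=C(d)$ such that for every large $n$ there is a set $S\subset[-1,1]^d$ with the following properties. It is a union of $O(n)$ convex polytopes, each containing $[-n^{-C},n^{-C}]^d$. For all $\epsilon\le n^{-C}$ it has $\lambda_1>0$ and $L_p(S,\epsilon)\gtrsim\log^pn$.*

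**Remark 1.4** *The lower bounds hold for all path sets, with or without the p.r.p., and also for randomized paths. The upper bounds for $p=2$ use non-constant weights. We do not claim them for constant $\omega$.*

For chains on $n$ states, the worst-case losses of multicommodity flow bounds are known. They are of order $\log n$ for the isoperimetric constant (Leighton and Rao [LR 99], see also [LLR 95]) and $\log^2n$ for the gap (Kahale [Ka 97]), and expanders attain them. On graphs with an excluded minor the losses are bounded, by [KPR 93], [R 08] and [BLR 10]. Our general logarithmic upper bound adapts the finite argument. A logarithmic loss for arbitrary sets in $\mathbb R^3$ is also to be expected, since any graph can be drawn there and thickened.

The entries that are, to our knowledge, new are the two for $d=2$ and the one for star-shaped sets with $d\ge3$. The excluded-minor theory does not apply directly in the plane, because jumps can cross. Indeed, its conclusion fails for general planar sets. Lee [L 17] bounds the flow-cut gap of intersection graphs of planar regions for vertex capacities, whereas (2) involves edge capacities. Yuen [Y 00] developed path bounds on $\mathbb R^d$ close to those of [K 00]. Isoperimetric inequalities for star-shaped bodies were obtained by other methods in [CDV 10].

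Section 2 expresses the loss through vector-valued inequalities. Section 3 replaces the chain by a finite network. Section 4 removes the crossings of this network on the line and on planar star-shaped sets. Section 5 contains the examples.

## 2 Path Sets and Vector-Valued Inequalities

For a bounded measurable map $f$ from $S$ to a finite-dimensional normed space put

$$\mathcal E(f)=(2\epsilon)^{-d}\iint_{x\sim y}\|f(x)-f(y)\|^p\,dxdy,\qquad V(f)=\frac1{|S|}\iint_{S\times S}\|f(x)-f(y)\|^p\,dxdy.$$

Then $V(f)\asymp\inf_a\int_S\|f-a\|^p$. We write $f_A$ for the mean of $f$ on $A$.

Let $P$ be the least constant with $V\le P\mathcal E$ for real functions. Thus $P=1/\lambda_1$ for $p=2$, and $P=1/I_K$ for $p=1$ by the co-area formula. Let $M$ be the least constant with $V\le M\mathcal E$ for all normed targets. Both constants are unchanged if $S$ and $\epsilon$ are scaled together.

**Proposition 2.1** *Every path set satisfies $B^\Gamma\ge M$ if $p=1$, and $\kappa^{\Gamma,\omega}\ge M$ if $p=2$. If $M<\infty$, then $L_p(S,\epsilon)\asymp M/P$.*

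For finite chains this is the duality between flows and metrics, see [LLR 95] and [Ka 97]. To pass from a flow to a path set with the p.r.p. we use a coding lemma.

**Lemma 2.2** *Partition $S$ into finitely many parts of positive volume. Let $\xi=(C_0,\dots,C_N)$, $N\ge2$, be a random sequence of parts with finitely many possible values. Suppose that $C_0,C_N$ are distributed as the parts containing two independent uniform points. Let $H(\xi)>0$, and let $\tilde{\mathbb P}$ be the probability with density proportional to $H(\xi)$. Then there are random points $Z_i\in C_i$, almost surely distinct, such that:*

*(a) $(Z_0,Z_N)$ has law $\pi\otimes\pi$ under $\mathbb P$, and it almost surely determines $(Z_0,\dots,Z_N)$.*

*(b) Under $\tilde{\mathbb P}$, given $N\ge i$, $C_{i-1}$ and $C_i$, the pair $(Z_{i-1},Z_i)$ is uniform on $C_{i-1}\times C_i$. Together with $i$ and $N$ it almost surely determines $(Z_0,\dots,Z_N)$.*

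**Proof:** Identify each part, as a probability space, with $(\mathbb T^2)^{\mathbb N}$, where $\mathbb T=\mathbb R/\mathbb Z$. We construct the coordinates $(a_i^k,b_i^k)$ of $Z_i$ by induction on $k$. Read indices modulo $N+1$, and call $(Z_{i-1},Z_i)$ pair $i$. Distributional statements about pair $0$ refer to $\mathbb P$, and those about other pairs refer to $\tilde{\mathbb P}$.

Let $W_k$ consist of $\xi$ and the first $k$ coordinates of all points. Let $Y_{i,k}$ consist of the two parts and the first $k$ coordinates of pair $i$, together with $N$ if $i\ne0$. The randomized conditional quantile transform gives a uniform variable $U_i\in\mathbb T$, independent of $Y_{i,k}$, such that $W_k$ is almost surely a Borel function of $(Y_{i,k},U_i)$.

Choose fresh independent uniform variables $a_i=a_i^{k+1}$, and put $b_i^{k+1}=U_i-a_{i-1}$. The new coordinates of pair $i$ are

$$(a_{i-1},\ U_{i-1}-a_{i-2},\ a_i,\ U_i-a_{i-1}).$$

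The indices $i-2,i-1,i$ are distinct. So the first three entries are uniform on $\mathbb T^3$ given $W_k$ and all the $U_j$, under either probability. Hence the four entries are uniform on $\mathbb T^4$ and independent of $Y_{i,k}$. They reveal $U_i$, so $Y_{i,k+1}$ determines $W_k$. Letting $k\to\infty$ gives (a) and (b). The points are distinct because the $a_i^1$ are. □

**Proof of Proposition 2.1:** For the first assertion, integrate the triangle inequality along $\gamma_{xy}$ and use (2). For $p=2$, first apply the Cauchy-Schwarz inequality with weights $\omega$.

For the converse, partition $S$, up to a null set, into finitely many parts of positive volume and diameter at most $\delta<\epsilon$. Join two parts $a,b$ if all their points are adjacent, and give this edge $e$ the capacity $q_e=Q(a\times b)$. Adjacent points in parts that are not joined satisfy $\epsilon-2\delta\le\|x-y\|_\infty\le\epsilon$. Such pairs contribute $\lesssim(\delta/\epsilon)V(f)$ to $\mathcal E(f)$. For small $\delta$ they can therefore be omitted at the cost of doubling $M$. In particular, the graph of parts is connected.

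Give the edges lengths $\ell_e\ge0$. The shortest-path pseudometric $d_\ell$ embeds isometrically in some $\ell_\infty^k$. Hence the parts $a,b$ of two independent uniform points satisfy

$$\mathbb E\,d_\ell(a,b)^p\le4M\sum_eq_e\ell_e^p.$$

For a random simple path $\xi$ from $a$ to $b$, the quantity $\mathbb E(\sum_{e\in\xi}u_e^{1/p})^p$ is affine in the law of $\xi$ and concave in $u\ge0$. The minimax theorem gives one $\xi$ such that

$$\mathbb E\Big(\sum_{e\in\xi}\ell_e\Big)^p\le4M\sum_eq_e\ell_e^p\quad\text{for all }\ell\ge0.$$

For $p=1$ this says $\mathbb P(e\in\xi)\le4Mq_e$. For $p=2$ the nonnegative matrix $T_{ee'}=\mathbb P(e,e'\in\xi)/q_e$ has norm at most $4M$ on $\ell^2(q)$. Then $\ell=\sum_{k\ge0}(T/8M)^k\mathbf 1$ is positive and $T\ell\le8M\ell$. With $\omega=1/\ell$ this reads

$$\omega(e)\,\mathbb E\big[|\xi|_\omega;\,e\in\xi\big]\le8Mq_e.$$

If $a=b$, let $\xi$ be the loop at $a$, with weight $1$. The same bounds hold for loops. Indeed, $Q\le Q_0\,\pi\otimes\pi$ with $Q_0=|S|(2\epsilon)^{-d}$, and equality holds on $a\times a$. So $M\ge1/Q_0$ and $\pi(a)^2\le MQ(a\times a)$.

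Now traverse $\xi$ forwards, backwards and forwards again. This makes $N\ge3$ and costs at most a factor $9$. Apply Lemma 2.2 with $H=1$ for $p=1$, and with $H=|\xi|_\omega$ for $p=2$. By (a) we obtain a path set. By (b) it has the p.r.p., and the relevant measure on the left of (2) is uniform on each product of two parts. Its constant is thus at most $72M$. □

## 3 Comparison with a Finite Network

In this section and the next we scale so that $\epsilon=1$, and we assume $P<\infty$. Cut $\mathbb R^d$ into grid cubes of Euclidean diameter $\delta=1/100$. A *cell* is an intersection of $S$ with a grid cube that has positive volume. Let $m(x)$ be the volume of the cell containing $x$.

For a cell $c$, let $\mathcal E_c(f)$ be the part of $\mathcal E(f)$ coming from points within a bounded distance of $c$. This distance depends only on $d$ and may increase from line to line. Thus $\sum_c\mathcal E_c(f)\lesssim\mathcal E(f)$.

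Consider subsets of $S$ within a bounded distance of $c$. If all points of $A$ are adjacent to all points of $A'$, Jensen's inequality gives

$$|A||A'|\,\|f_A-f_{A'}\|^p\lesssim\mathcal E_c(f). \tag{3}$$

Call $A$ *mixed* if $|A|\int_A\|f-f_A\|^p\lesssim\mathcal E_c(f)$ for all $f$. Every set of diameter at most $1$ is mixed. If $A$ is mixed and $0<\sigma(z)\lesssim|B_z\cap A|$ on a set $Z$, then

$$\int_Z\sigma(z)\|f(z)-f_A\|^pdz\lesssim\Big(1+\frac1{|A|}\int_Z\frac{\sigma(z)\,dz}{|B_z\cap A|}\Big)\mathcal E_c(f). \tag{4}$$

To see this, average $\|f(z)-f_A\|^p\le2\|f(z)-f(y)\|^p+2\|f(y)-f_A\|^p$ over $y\in B_z\cap A$. The bracket in (4) is bounded whenever $|Z|\lesssim|A|$.

The *hub* $a_x$ of a point $x$ is a cell $a$ maximizing $|B_x\cap a|$, with ties broken in a fixed order. We have $|a_x|\ge m(x)$ and $|B_x\cap a_x|\gtrsim|B_x\cap S|$. Let $\nu$ be the law of $a_x$ under $\pi$. For distinct cells $a,b$ define

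$$\sigma_{ab}(x)=\min(|B_x\cap a|,|B_x\cap b|),$$

$$X_{ab}=\{x\in S:\sigma_{ab}(x)>0,\ m(x)\le\min(|a|,|b|)\},\qquad w(a,b)=\int_{X_{ab}}\sigma_{ab}.$$

Our network has an edge $ab$ whenever $w(a,b)>0$. The set $X_{ab}$ meets boundedly many cells, so

$$|X_{ab}|\lesssim\min(|a|,|b|),\qquad w(a,b)\lesssim\min(|a|,|b|)^2. \tag{5}$$

**Lemma 3.1** *For every $f$ and every real function $\varphi$ on the cells,*

*(i) $w(a,b)\|f_a-f_b\|^p\lesssim\mathcal E_a(f)$;*

*(ii) $\int_S\|f(x)-f_{a_x}\|^pdx\lesssim P\,\mathcal E(f)$;*

*(iii) the function $g(x)=\varphi(a_x)$ satisfies $\mathcal E(g)\lesssim\sum_{a,b}w(a,b)|\varphi(a)-\varphi(b)|^p$.*

**Proof:** For (i), use (4) with $Z=X_{ab}$ and $\sigma=\sigma_{ab}$, once for $A=a$ and once for $A=b$.

For (ii), use (4) with $A=a$, $Z=\{x:a_x=a\}$ and $\sigma(x)=|B_x\cap a|$. Here $|Z|\lesssim|a|$. Summing over $a$ gives

$$\int_S|B_x\cap S|\,\|f(x)-f_{a_x}\|^pdx\lesssim\mathcal E(f).$$

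If $|B_x\cap S|\le t$ on a set $A$ with $0<|A|\le|S|/2$, then $|A|\le V(1_A)\le P\mathcal E(1_A)\le Pt|A|$. Hence $|B_x\cap S|\ge1/P$ almost everywhere, and (ii) follows.

For (iii), by symmetry we need only consider $x\sim y$ with $m(x)\le m(y)$. If $b$ is the cell of $y$, then

$$|g(x)-g(y)|\le|\varphi(a_x)-\varphi(b)|+|\varphi(b)-\varphi(a_y)|.$$

For $a\ne b$, the pairs with $y\in b$ and $a_x=a$ have measure

$$\int_{\{a_x=a,\ m(x)\le|b|\}}|B_x\cap b|\,dx\le w(a,b).$$

A point $y\in b$ with $a_y=a$ lies in $X_{ab}$ and has $\sigma_{ab}(y)=|b|$. Its neighbours $x$ with $m(x)\le|b|$ have measure $\lesssim|b|$. So the pairs with $y\in b$ and $a_y=a$ also have measure $\lesssim w(a,b)$. □

**Corollary 3.2** *Let $D\ge1$. Suppose that for each $f$ there is a map $\varphi$ from the cells to some $\ell_p^k$ with*

$$\sum_{a,b} w(a,b)\|\varphi(a)-\varphi(b)\|^p\lesssim\mathcal E(f),\qquad\iint\|f_a-f_b\|^pd\nu d\nu\le D\iint\|\varphi(a)-\varphi(b)\|^pd\nu d\nu.$$

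*Then $M\lesssim DP$.*

**Proof:** Put $g(x)=\varphi(a_x)$. By (ii), $V(f)\lesssim P\mathcal E(f)+DV(g)$. The scalar inequality and (iii), applied to each coordinate, give $V(g)\le P\mathcal E(g)\lesssim P\mathcal E(f)$. □

Every $k$-point metric space embeds in $\ell_2$, and in $\ell_1$, with distortion $O(\log k)$ [B 85]. In the setting of Theorem 1.2 there are $\lesssim\epsilon^{-d}$ cells, where $\epsilon$ is the original step size. Take a non-expanding embedding of the points $f_a$, and use (i) and Corollary 3.2. This shows $M<\infty$, and Proposition 2.1 gives

$$L_p(S,\epsilon)\asymp M/P\lesssim\log^p(1/\epsilon). \tag{6}$$

## 4 The Line and Planar Star-Shaped Sets

**Theorem 4.1** *There is an absolute constant $C$ such that $L_p(S,\epsilon)\le C$ whenever $\lambda_1>0$ and $S$ is either a bounded Borel subset of $\mathbb R$ or a bounded star-shaped Borel subset of $\mathbb R^2$.*

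We shall show that two crossing edges of the network are already linked about as strongly as the weaker of the two. A vertex can then be placed at the crossing at bounded cost.

In the plane, translate so that $S$ is star-shaped about $0$. Mark a point $o_c$ in the grid cube of each cell $c$. In the plane choose these points so that no three are collinear.

**Lemma 4.2** *There is an absolute constant $\rho_0$ with the following property. Let $w(a,b)>0$, and let $c$ be a cell. If $d=1$, suppose that $c$ lies strictly between $a$ and $b$. If $d=2$, suppose that $|o_c|\ge\rho_0$, that $o_a$ and $o_b$ are within distance $6$ of $o_c$, and that the line $\mathbb Ro_c$ meets the segment $[o_a,o_b]$. Then*

$$\min\big(w(a,b),|c|^2\big)\,\|f_a-f_c\|^p\lesssim\mathcal E_c(f).$$

**Proof:** Call two vectors $u,v$ *close* if $\min(w(a,b),|c|^2)\|u-v\|^p\lesssim\mathcal E_c(f)$. By Lemma 3.1, $f_a$ and $f_b$ are close. We first treat $d=2$, with $\rho=|o_c|$ large.

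*Shadows.* For $e\in\{a,b,c\}$ let $\Theta_e$ be the set of directions of points of $e$, and put

$$\hat e=\{sz:z\in e,\ 0<s\le1,\ |sz|\ge\rho-25\}.$$

These sets are analytic, hence Lebesgue measurable. Star-shapedness gives $e\subset\hat e\subset S$. In each direction of $\Theta_e$, the shadow $\hat e$ contains all radii from $\rho-25$ to $|o_e|-\delta$, and none beyond $|o_e|+\delta$. In particular $|\hat e|\asymp\rho|\Theta_e|$.

Divide $[\rho-25,|o_e|+\delta]$ into intervals with lengths in $[1/10,1/5]$. This cuts $\hat e$ into boundedly many slices of comparable area. The union of two consecutive slices has diameter less than $1$. By (3), $\hat e$ is mixed. It follows, using (5), that $f_{\hat e}$ is close to $f_e$ and to the mean on each slice. It now suffices to show that $f_{\hat c}$ is close to $f_{\hat a}$ or to $f_{\hat b}$.

Suppose that $o_a$ is within $1/10$ of the line $\mathbb Ro_c$. Then the innermost slices of $\hat a$ and $\hat c$ together have diameter less than $1$, and (3) finishes the proof. The same applies to $o_b$. We may therefore assume:

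$$\text{for each }\theta\in\Theta_c,\text{ the line }\mathbb R\theta\text{ separates }a\text{ from }b\text{ and has distance at least }1/20\text{ from both.} \tag{7}$$

*Chords.* Let $l(x,\theta)$ be the length of $B_x\cap\mathbb R\theta$. The square is convex and centrally symmetric. So for fixed $\theta$ this length is a non-increasing function of the distance from $x$ to $\mathbb R\theta$, and it is concave where positive.

Let $\Omega$ be the disc of radius $7.5$ about $o_c$. It contains $c$ and $X_{ab}$. Put $t=1-16/\rho$. For $x\in\Omega$ we have $\rho-23.5\le|tx|\le\rho-8.5$. Thus $B_{tx}$ lies in the range of radii covered by all three shadows. Polar coordinates give, for $x\in\Omega$,

$$|B_{tx}\cap\hat e|\asymp\rho\int_{\Theta_e}l(tx,\theta)\,d\theta,\qquad|B_x\cap e|\lesssim\rho\int_{\Theta_e}l(x,\theta)\,d\theta. \tag{8}$$

*Case 1: $\sigma_{ab}(x_0)\ge|c|$ for some $x_0\in X_{ab}$.* Then $|c|\le\min(|a|,|b|)$. By (7), the direction of each $z\in c$ lies between that of $x_0$ and all of $\Theta_a$, or between that of $x_0$ and all of $\Theta_b$. By symmetry, assume that the first alternative holds on a set $c'\subset c$ with $|c'|\ge|c|/2$.

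For $z\in c'$ we have $|tz|\le|x_0|$. So $tz$ is at least as near as $x_0$ to every line $\mathbb R\theta$ with $\theta\in\Theta_a$. By (8),

$$|B_{tz}\cap\hat a|\gtrsim|B_{x_0}\cap a|\ge|c|.$$

Put $Z=tc'\subset\hat c$, so that $|Z|\asymp|c|\le|\hat a|$. Inequality (4) and the fact that $\hat c$ is mixed give, respectively,

$$|c|\int_Z\|f-f_{\hat a}\|^p\lesssim\mathcal E_c(f),\qquad|c|\int_Z\|f-f_{\hat c}\|^p\lesssim\mathcal E_c(f).$$

Hence $|c|^2\|f_{\hat a}-f_{\hat c}\|^p\lesssim\mathcal E_c(f)$.

*Case 2: $\sigma_{ab}<|c|$ on $X_{ab}$.* Let $x\in X_{ab}$. The square $B_x$ meets both $a$ and $b$. By (7) and concavity, $l(x,\theta)\gtrsim1$ for all $\theta\in\Theta_c$. Since $l(tx,\theta)\ge l(x,\theta)$ for every $\theta$, (8) gives

$$|B_{tx}\cap\hat a|\gtrsim\sigma_{ab}(x),\qquad|B_{tx}\cap\hat c|\gtrsim|\hat c|\ge\sigma_{ab}(x).$$

Apply (4) on $Z=tX_{ab}\subset S$, with $\sigma(tx)=\sigma_{ab}(x)$. For $A=\hat a$ the bracket is bounded, by (5). For $A=\hat c$ it is $\lesssim1+w(a,b)/|c|^2$. Therefore

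$$w(a,b)\,\|f_{\hat a}-f_{\hat c}\|^p\lesssim\big(1+w(a,b)/|c|^2\big)\mathcal E_c(f),$$

and the two means are close.

For $d=1$ use the same two cases with $\hat e=e$ and $t=1$. In Case 1, a point $z$ between $x_0$ and $a$ satisfies $B_z\cap a\supset B_{x_0}\cap a$. In Case 2, the interval $B_x$ meets $a$ and $b$, so it contains $c$. These are the only geometric facts that the two cases require. □

We also use the decomposition theorem of [KPR 93], in the form given in [Ra 99] and [BLR 10, Section 4]. For each $k$ there is $\beta>0$ with the following property. Let $\varrho$ be a shortest-path pseudometric on a finite connected graph with no $K_k$ minor, and let $D>0$. Then there is a random partition of the vertices into parts of diameter at most $D$, such that any given ball of radius $\beta D$ lies in one part with probability at least $1/2$.

The next consequence is Rabinovich's argument [R 08], see also [BLR 10]. We include it because we need it for an arbitrary measure.

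**Lemma 4.3** *For such a pseudometric and any probability $\nu$ on the vertices, there is a real $1$-Lipschitz function $\varphi$ with*

$$\iint\varrho(a,b)^pd\nu d\nu\le C_k\iint|\varphi(a)-\varphi(b)|^pd\nu d\nu.$$

**Proof:** Write the left side as $R^p$. If a ball $A$ of radius $R/4$ has $\nu(A)\ge1/2$, take $\varphi=\varrho(\cdot,A)$. The triangle inequality gives $\|\varphi\|_{L^p(\nu)}\ge R/4$, and $\varphi$ vanishes on $A$. This proves the claim in that case.

Otherwise the pairs at distance greater than $R/4$ have mass at least $1/2$. Take the random partition with $D=R/4$, and select each part independently with probability $1/2$. Let $\varphi$ be the distance to the selected parts, or zero if none is selected. Each such pair has $\varphi(a)\ge\beta D$ and $\varphi(b)=0$ with probability at least $1/8$. Hence some outcome has the required property. □

**Proof of Theorem 4.1:** For $d=1$ draw the edges of the network as semicircles above the line. For $d=2$ set aside the boundedly many cells with $|o_c|<\rho_0$, and draw the edges between the other cells as segments. These segments have length less than $3$. In both cases each drawn edge is crossed boundedly many times.

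Suppose that $ab$ crosses $a'b'$. For $d=1$ their endpoints interlace. For $d=2$ the angular intervals of the two segments intersect, so one of them contains an endpoint of the other. Thus Lemma 4.2 applies to one edge and an endpoint of the other. Together with (5) and Lemma 3.1(i) it gives

$$\min\big(w(a,b),w(a',b')\big)\,\|f_a-f_{a'}\|^p\lesssim\mathcal E_a(f). \tag{9}$$

Insert a vertex at each crossing, and restore the cells set aside, with their edges. The resulting graph becomes planar when a bounded number of vertices is deleted. So it has no $K_k$ minor for an absolute $k$. By Lemma 3.1(iii) and $P<\infty$, one component carries $\nu$. We work on this component and put $\varphi=0$ elsewhere.

Set $F(a)=f_a$ on cells. At a crossing $z$ set $F(z)=f_{a'}$, where $a'$ is an endpoint of an edge of largest weight through $z$. By (9), every vertex $z$ on an edge $ab$ satisfies

$$w(a,b)\|F(z)-f_a\|^p\lesssim\mathcal E_a(f).$$

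Give each edge $zz'$ of the subdivided graph the length $\|F(z)-F(z')\|$, and let $\varrho$ be the shortest-path pseudometric. Then

$$\|f_a-f_b\|\le\varrho(a,b),\qquad\sum_{a,b}w(a,b)\varrho(a,b)^p\lesssim\mathcal E(f).$$

Lemma 4.3 and Corollary 3.2 give $M\lesssim P$. Proposition 2.1 completes the proof. □

## 5 Examples

Both examples imitate a graph by large pieces joined through weak connections. This is a familiar device in spectral geometry, see [CdV 87]. The difficulty here is to let the connections cross without communicating.

### 5.1 An Expander on a Grid

For large $n$ take a simple $3$-regular bipartite graph on $n+n$ vertices whose spectral gap is bounded below by an absolute constant. A random one will do, see [HLW 06]. Its edges form a set $\mathcal V\subset\{1,\dots,n\}^2$ with three points in each row and each column.

Let $G$ be the graph on $\mathcal V$ that joins consecutive points of each row and each column. It is the line graph of the bipartite graph with one side of each triangle removed. So it is an expander of degree at most $4$, and for $p=1,2$ and real $(g_v)$,

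$$\min_a\sum_v|g_v-a|^p\lesssim\sum_{uv\in E(G)}|g_u-g_v|^p. \tag{10}$$

The map $\Phi(v)=(d_G(v,u))_{u\in\mathcal V}$ embeds $G$ isometrically in $\ell_\infty^{3n}$. Since the degrees are bounded, only a small fraction of the vertices lie within distance $c\log n$ of any given vertex. Hence

$$\|\Phi\|\le3n,\qquad\|\Phi(u)-\Phi(v)\|=1\text{ on edges},\qquad\min_a\sum_v\|\Phi(v)-a\|^p\gtrsim n\log^pn. \tag{11}$$

### 5.2 A Planar Set

After a rotation and a dilation, adjacency means $\|x-y\|_1\le5$. Put $\eta=n^{-6}$, and let $\ell_e\in[1,n]$ be the length of the edge $e=uv$ in the grid. We place *sites* with the following masses.

1. Each vertex $v$ has a site at $16v$, of mass $1/8$.
2. An edge $e=uv$ in row $j$ has sites at the points $(4k,16j)$, $k\in\mathbb Z$, strictly between $16u$ and $16v$. The mass is $\eta$ for odd $k$ (*heavy*) and $\eta^3\ell_e^{p-1}$ for even $k$ (*light*).
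3. An edge $e=uv$ in column $i$ has sites at the points $(16i,4k+2)$ between $16u$ and $16v$. The mass is $\eta^2\ell_e^{(p-1)/2}$ (*medium*).

Replace each site by the $\ell_1$-ball about it whose area is its mass, and let $S$ be the union. The radii are at most $1/4$, and the $\ell_1$-distances between sites are even. So two balls are completely adjacent if their sites are at distance at most $4$. Otherwise no point of one is adjacent to a point of the other.

Call the product of the masses of two adjacent sites the capacity of their link. The sites of $e$ form a wire of $\asymp\ell_e$ links, each of capacity $\eta^4\ell_e^{p-1}$. The wire is attached to $u$ and $v$ by links of larger capacity. Only two other kinds of link occur:

- the two medium sites on either side of a vertex are adjacent;
- where wires cross, a light site is adjacent to two medium sites.

*Real functions.* Let $g_s$ be the mean of $g$ on the ball at $s$. Every ball has area at least $\eta^3$, so

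$$\sum_s\int_s|g-g_s|^p\lesssim\eta^{-3}\mathcal E(g).$$

Let $\mathcal E^e$ be the energy of the wire $e=uv$ and its two attachments. By Jensen's and Hölder's inequalities, $|g_s-g_u|^p\lesssim\eta^{-4}\mathcal E^e(g)$ for $s=v$ and for every site $s$ of the wire. Each wire has total mass at most $1$. With (10) we obtain $P\lesssim\eta^{-4}$.

*A vector-valued function.* Let $f=\Phi(v)$ on the ball of $v$ and on the balls adjacent to it. Interpolate in equal steps along each wire. A wire contributes $\lesssim\eta^4$ to $\mathcal E(f)$. The links across a vertex contribute nothing.

There are at most $2n^2$ links at crossings, each of capacity at most $\eta^5n^{3/2}$. By (11) they contribute $\lesssim n^{11/2}\eta^5\le\eta^4$. Thus $\mathcal E(f)\lesssim n\eta^4$, while $V(f)\gtrsim n\log^pn$.

It follows that $M/P\gtrsim\log^pn$. The set has diameter $O(n)$ in units of the step. After rescaling it fits into $[-1,1]^2$ when $n=\lfloor c/\epsilon\rfloor$ with a small absolute $c$. This gives the lower bound of Theorem 1.2 for planar sets and small $\epsilon$.

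**Remark 5.1** *Two sites are adjacent exactly when their Euclidean distance is at most $4.2$. For $p=1$, replace a site of mass $m$ by $8m\eta^{-3}$ nearby points. The same computation with counting measure gives unit disk graphs on $n^{O(1)}$ vertices, with unit edge capacities, whose uniform flow-cut gap is $\gtrsim\log n$.*

### 5.3 A Star-Shaped Set

We prove Theorem 1.3. The rows become tall thin walls and the columns become low thick walls, all meeting at the origin. A low wall cuts a tall wall only near its foot, where the tall wall conducts very little.

Shrink the grid of Section 5.1 by the factor $n$, so that $\mathcal V\subset[0,1]^2$ and $\ell_e\in[1/n,1]$. Put

$$\Delta=\frac1{8n},\qquad h=n^{-4},\qquad\eta=n^{-10d},\qquad r=\eta^2,$$

and let $\epsilon\le r^{d+2}$. Write $x=(y,z,s)\in\mathbb R^2\times\mathbb R\times\mathbb R^{d-3}$. For a rectangle $F$ define the convex polytope

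$$C(F,t)=\{(zu,z,s):u\in F,\ 0\le z\le t,\ s\in[0,1]^{d-3}\}.$$

The *tower* of a vertex $v$ is $T_v=C(v+[-\Delta,\Delta]^2,1)$. For an edge $e=uv$, let $h_e=1$ if $e$ lies in a row and $h_e=h$ if it lies in a column. Let $F_e$ be the rectangle centred on $[u,v]$ that extends $\Delta$ beyond both ends and has width

$$b_e=\eta\,\ell_e^{p-1}h_e^{p-3}.$$

The *wall* of $e$ is $W_e=C(F_e,h_e)$.

For a tower or wall $A$ write $A^+=A+[-r,r]^d$, and let $S$ be the union of these $O(n)$ polytopes. Each of them contains $[-r,r]^d$, and $S\subset[-2,2]^d$. Since $\eta/n\le b_e\le\eta h^{-2}$, the widths are much smaller than $\Delta$, and each $A$ contains a translate of $[-r,r]^d$. In particular $|A^+|\le2^d|A|$.

**Step 1: smooth real functions.** Write $J(A)=\int_A|\nabla g|^p$. We claim that

$$\inf_a\int_S|g-a|^p\lesssim\frac{J(S)}{n^2\eta}. \tag{12}$$

For $e=uv$ let $D=W_e\cap T_u$ and $D'=W_e\cap T_v$. We have

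$$|T_u|\asymp n^{-2},\qquad|D|=|D'|=2\Delta b_eh_e^3/3,\qquad|W_e|\asymp\ell_eb_eh_e^3.$$

The volume-preserving shears $y\mapsto y+tz(v-u)/\ell_e$, $0\le t\le\ell_e$, move $D$ to $D'$ inside $W_e$ at speed at most $h_e$. Almost every point of $W_e$ is covered for a time at most $2\Delta$. Hence

$$|g_D-g_{D'}|^p\le\Big(\frac3{b_eh_e^2}\int_{W_e}|\nabla g|\Big)^p\lesssim\frac{\ell_e^{p-1}h_e^{p-3}}{b_e}J(W_e)=\frac{J(W_e)}\eta.$$

Each tower is the image of one fixed convex body under a linear map of bounded norm. So the Sobolev-Poincaré inequality with exponent $dp/(d-p)$ holds uniformly on the towers, for normalized volume. Since $|D|/|T_u|\gtrsim\eta h^2$, Hölder's inequality gives

$$|g_D-g_{T_u}|^p\lesssim\Big(\frac{|T_u|}{|D|}\Big)^{1-p/d}\frac{J(T_u)}{|T_u|}\lesssim n^2h^{-2}\eta^{1/d-1}J(T_u)=\frac{J(T_u)}\eta. \tag{13}$$

The same holds for $D'$ and $T_v$. The towers and walls have bounded overlap almost everywhere. By (10) there is therefore a number $a$ with

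$$\sum_v|g_{T_v}-a|^p\lesssim J(S)/\eta. \tag{14}$$

The Poincaré inequality on convex sets of bounded diameter gives

$$\int_{T_v^+}|g-g_{T_v}|^p\lesssim J(S),\qquad\int_{W_e^+}|g-g_D|^p\lesssim\frac{|W_e^+|}{|D|}J(S)\lesssim nJ(S).$$

These terms sum to $\lesssim n^2J(S)$, which is less than the right side of (12). Every enlarged piece has volume $\lesssim n^{-2}$. Together with (13) and (14) this proves (12).

**Step 2: the jump chain.** Let $g$ be bounded and measurable, and put $\tau=1-\epsilon/r$. The set $S$ is star-shaped about every point of $[-r,r]^d$. Hence $B_{\tau x}\subset S$ for $x\in S$.

Let $\psi$ be a fixed smooth mollifier scaled to have support in $[-\epsilon,\epsilon]^d$. Extend $g$ by zero and put $\tilde g(x)=(g*\psi)(\tau x)$. Subtracting $g(\tau x)$ inside the convolution and using Jensen's inequality gives

$$\int_S|\nabla\tilde g|^p\lesssim\epsilon^{-p}\mathcal E(g),\qquad\int_S|\tilde g(x)-g(\tau x)|^pdx\lesssim\mathcal E(g).$$

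It remains to compare $g(x)$ with $g(\tau x)$. Let $k=\lceil6/r\rceil$ and $\tau_1=\tau^{1/k}$, so that $\epsilon\lesssim1-\tau_1\le\epsilon/3$. For $x\in S$, the cube $\tau_1x+(1-\tau_1)[-r,r]^d$ lies in $S$. All its points are adjacent to both $x$ and $\tau_1x$. Averaging over this cube gives

$$\int_S|g(x)-g(\tau_1x)|^pdx\lesssim r^{-d}\mathcal E(g).$$

Apply this $k$ times. The Jacobians $\tau_1^{-jd}$, $j\le k$, are at most $2^d$, so

$$\int_S|g(x)-g(\tau x)|^pdx\lesssim r^{-d-p}\mathcal E(g)\le\epsilon^{-1}\mathcal E(g).$$

Applying (12) to $\tilde g$ now yields

$$P\lesssim\frac{\epsilon^{-p}}{n^2\eta}. \tag{15}$$

In particular $\lambda_1>0$.

**Step 3: a vector-valued function.** We define $\Phi_{\rm row}$ on $\mathbb R^2$ in two stages.

- Along each row, let it equal $\Phi(v)$ within distance $2\Delta$ of each vertex $v$. Interpolate linearly in between, and continue it constantly beyond the extreme vertices.
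- Keep it independent of the second coordinate within distance $2\Delta$ of each row. Interpolate linearly between these strips, and continue it constantly beyond the extreme rows.

Define $\Phi_{\rm col}$ in the same way from the columns. Both maps equal $\Phi(v)$ on $v+[-2\Delta,2\Delta]^2$. Both are bounded by $3n$ and are $O(n^2)$-Lipschitz. Their derivatives in $u_i$ vanish for $|u_i|>2$.

Let $\chi$ be $0$ on $(-\infty,2h]$ and $1$ on $[3h,\infty)$. Let $\chi_0$ be $0$ on $(-\infty,r]$ and $1$ on $[2r,\infty)$. Both are linear in between. Put

$$f(y,z,s)=\chi_0(z)\big[\chi(z)\,\Phi_{\rm row}(y/z)+(1-\chi(z))\,\Phi_{\rm col}(y/z)\big],$$

with $f=0$ for $z\le r$. Then $f=\Phi(v)$ on $T_v\cap\{z\ge1/2\}$. By (11),

$$V(f)\gtrsim n^{-1}\log^pn. \tag{16}$$

Let $\Lambda(x)$ be the Lipschitz constant of $f$ on $B_x$. We have

$$\mathcal E(f)\lesssim\epsilon^p\int_S\Lambda^p,\qquad\Lambda(x)\lesssim\frac{n^2}{\max(z,r)}. \tag{17}$$

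The part of $S$ with $z\le z_0:=100nr$ has volume $\lesssim(nr)^3$. It contributes $\lesssim n^7r\le\eta$ to $\int\Lambda^p$.

Suppose that $x\in C(F,t)^+$ is in an enlarged tower or wall and $z>z_0$. Then at all points $(y',z',s')$ of $B_x$, the quotient $y'/z'$ is within $\ell_\infty$-distance $6r/(99nr)\le\Delta$ of $F$. Consequently, above $z_0$:

- $\Lambda=0$ on the enlarged towers;
- $\Lambda\lesssim1/(\ell_ez)$ on each enlarged low wall;
- $\Lambda\lesssim1/(\ell_ez)$ on the part $z\ge4h$ of each enlarged tall wall.

The section of $W_e^+$ at height $z>z_0$ has measure $\lesssim z^2\ell_eb_e+zr$. By (17), the term $zr$ contributes $\lesssim n^4r\log(1/r)\lesssim\eta$. Where $\Lambda\lesssim1/(\ell_ez)$, the other term contributes

$$\lesssim\int_0^{2h_e}\frac{z^2\ell_eb_e}{(\ell_ez)^p}\,dz\asymp b_e\,\ell_e^{1-p}h_e^{3-p}=\eta.$$

Only the foot $z\le4h$ of a tall wall is left. There $b_e\le\eta$, so by (17) its contribution is

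$$\lesssim\eta\,n^{2p}\int_0^{4h}z^{2-p}dz\lesssim\eta\,n^4h=\eta.$$

Summing over the $O(n)$ walls gives $\mathcal E(f)\lesssim n\eta\epsilon^p$. With (15) and (16),

$$M\ge\frac{V(f)}{\mathcal E(f)}\gtrsim\frac{\epsilon^{-p}\log^pn}{n^2\eta}\gtrsim P\log^pn.$$

Scale $S$ and $\epsilon$ by $1/2$ and apply Proposition 2.1. This proves Theorem 1.3. □

**Proof of Theorem 1.2:** The upper bounds are (6) and Theorem 4.1. For small $\epsilon$, the logarithmic lower bounds follow from Section 5.2 and from Theorem 1.3 with $n=\lfloor\epsilon^{-1/C}\rfloor$. The remaining lower bounds follow from $L_p\ge1$. □
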